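\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\cDR}{\mathrm{cDR}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\yss}{y_{\mathrm{ss}}}

\title{A short proof of the cumulative dose response classification\\ for incoherent feedforward motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wafi, de Oliveira and Sontag gave sign criteria for monotonicity of the cumulative dose response (cDR). They used these to classify eight incoherent feedforward motifs (IFFMs) driven by a stable positive linear system: under conditions on the initial state, six have a monotone cDR and two do not. We give short, self-contained proofs of both results. The criteria follow from the product rule, and the classification can be proved without them. In the two difficult monotone models, a change of variable produces a scalar equation in which the dose only increases the decay rate. The two nonmonotone models are handled together by the divergence of $\int_0^1 \mathrm{d}t/t$. The argument also gives more. For the motif whose intermediate state degrades the output, the cDR is strictly increasing for every nonnegative initial intermediate state, provided the output starts between zero and its adapted value. The earlier proof required the intermediate state to start on the ray of equilibria.
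\end{abstract}

\section{Introduction}

Many cellular circuits answer a sustained stimulus with a pulse and then return to a baseline that does not depend on the stimulus. A common mechanism is the incoherent feedforward motif (IFFM), in which the input reaches the output along two paths of opposite sign \cite{S}. Since the baseline says nothing about the dose, one measures the transient. The \emph{dose response} (DR) is the output at a time $T$, and the \emph{cumulative dose response} (cDR) is the integral of the output up to $T$. Both are regarded as functions of the dose.

Gupta and Sontag \cite{GS} proved that the cDR of two scalar IFFMs is monotone, although a DR need not be. Wafi, de Oliveira and Sontag \cite{WOS} streamlined and extended this work. Their main result has two parts: general sign criteria \cite[Theorems 1 and 2]{WOS}, and the resulting classification of eight canonical models with $n$-dimensional intermediate dynamics \cite[Table 3]{WOS}. Most of the work lies in the classification, which requires case distinctions, kernel estimates and four separate logarithmic asymptotics. Jankovi\'c et al.\ \cite{J} have since applied the kernel formula of \cite{WOS} to circuits with feedback and resource competition. We know of no other proof of the classification.

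This paper reproves both parts. Its contributions are:
\begin{itemize}
\item A derivation of the sign criteria by one use of the product rule.
\item One elementary comparison that settles both difficult monotone models, with no kernel and no case distinction on the dose.
\item One argument for both nonmonotone models, with no asymptotic expansion, valid whenever the initial output and the denominators are positive.
\item A proof that the degradation motif has a monotone cDR for every nonnegative initial intermediate state, when the output starts between zero and its adapted value. Off the ray of equilibria, \cite{WOS} supports this only by simulation.
\end{itemize}
The models, the sensitivity equation and the decomposition \eqref{eq:z} are taken from \cite{WOS}, but none of its results is assumed. We use only standard facts about differential equations: variation of constants, differentiable dependence on parameters \cite{H}, and nonnegativity of the exponential of a Metzler matrix.

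\section{Theoretical Framework}

Inequalities between vectors or matrices are entrywise, and a dot denotes a time derivative.

\subsection{IFFM dynamics}

For a constant dose $u>0$, consider
\begin{equation}\label{eq:sys}
\dot x_u=Ax_u+bu,\qquad \dot y_u=F(x_u,y_u,u),
\end{equation}
where $A\in\mathbb R^{n\times n}$ is Metzler and Hurwitz, $b>0$, and $F$ is a continuously differentiable scalar function. The initial state $(x_0,y_0)$ does not depend on $u$, and $x_0\ge0$.

In the canonical models of Table~\ref{tab:models}, the output sees $x_u$ only through $z_u=c^\top x_u$, where $c>0$. The constants $d,\beta,\gamma$ are positive, and $y_0\ge0$. In models 3, 4, 7 and 8 we allow any $K\ge0$ with $K+c^\top x_0>0$, so that the denominators do not vanish. In the other models we put $K=0$.

\begin{table}[ht]
\centering
\caption{The eight models, with the numbers and names used in \cite{WOS}.}
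\label{tab:models}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
Model & $\dot y_u$ & Model & $\dot y_u$\\
\midrule
1 & $\gamma z_u/(\beta u)-dy_u$ & 5 (IFFM1) & $\gamma\beta u-dz_uy_u$\\
2 (IFFM3) & $\gamma z_u-d\beta uy_u$ & 6 & $\gamma-dz_uy_u/(\beta u)$\\
3 (IFFM2) & $\gamma\beta u/(K+z_u)-dy_u$ & 7 & $\gamma/(\beta u)-dy_u/(K+z_u)$\\
4 (IFFM4) & $\gamma/(K+z_u)-dy_u/(\beta u)$ & 8 & $\gamma-d\beta uy_u/(K+z_u)$\\
\bottomrule
\end{tabular}
\end{table}

Solving the first equation in \eqref{eq:sys} gives
\begin{equation}\label{eq:z}
z_u=h+ur,\qquad h(t):=c^\top e^{At}x_0,\qquad r(t):=\int_0^t c^\top e^{As}b\dd s,
\end{equation}
where $h$ and $r$ do not depend on $u$. For $t\ge0$ the matrix $e^{At}$ is nonnegative and invertible, so it maps nonzero nonnegative vectors to nonzero nonnegative vectors. Hence
\begin{equation}\label{eq:hr}
h\ge0,\qquad r(0)=0,\qquad \dot r>0,\qquad r<R:=-c^\top A^{-1}b .
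\end{equation}
For the same reason, $D:=K+h$ is everywhere positive in models 3, 4, 7 and 8. Nothing else about the intermediate dynamics will be used. The adapted output is $\yss=\gamma R/(d\beta)$ in model 2 and $\yss=\gamma\beta/(dR)$ in model 5.

We shall repeatedly use the formula for the solution of $\dot\xi=f-a\xi$:
\begin{equation}\label{eq:voc}
\xi(t)=E(t,0)\xi(0)+\int_0^tE(t,s)f(s)\dd s,\qquad E(t,s):=e^{-\int_s^ta}>0 .
\end{equation}
In particular, if $\xi(0)=0$ and $f$ has one sign, then $\xi$ has that sign. Each canonical model reads $\dot y_u=P_u(t)-a_u(t)y_u$ with $P_u,a_u\ge0$ smooth in $(t,u)$. Thus $y_u$ exists for all $t\ge0$, is smooth in $(t,u)$, and is nonnegative.

\subsection{Dose response and cumulative dose response}

Fix $T>0$ and write $q_u:=\partial_uy_u$. The two responses are
\[
\DR(u,T):=y_u(T),\qquad \cDR(u,T):=\int_0^Ty_u(t)\dd t,
\]
so that $\partial_u\DR=q_u(T)$ and $\partial_u\cDR=\int_0^Tq_u\dd t$. Differentiating \eqref{eq:sys} in $u$ gives
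\begin{equation}\label{eq:q}
\dot q_u=g_u-a_uq_u,\qquad q_u(0)=0,
\end{equation}
where $a_u:=-\partial_yF$ and $g_u:=\partial_xF\,\partial_ux_u+\partial_uF$ along the solution.

\section{On the monotonicity of $\cDR(u,T)$}

We begin with the general criteria, which are Theorems 1 and 2 of \cite{WOS}. Put
\[
G_u(t):=\int_0^tg_u(s)\dd s,\qquad \lambda_u(t):=\int_t^Te^{-\int_t^sa_u}\dd s .
\]

\begin{theorem}\label{thm:criteria}
Let $F$ be continuously differentiable, and suppose that the solutions of \eqref{eq:sys} exist on $[0,T]$ for the doses considered. Then
\begin{equation}\label{eq:id}
\partial_u\cDR(u,T)=\int_0^T\lambda_ug_u\dd t=\int_0^T(-\dot\lambda_uG_u)\dd t .
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] Suppose that $\lambda_u$ and $g_u$, or else $\dot\lambda_u$ and $G_u$, each keep one sign on $[0,T]$, the same for all $u$ in an interval. Then $\partial_u\cDR$ keeps one sign, and the cDR is monotone, on that interval.
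\item[(ii)] Suppose that one of the integrands in \eqref{eq:id} is nonnegative at $u=u_-$, nonpositive at $u=u_+$, and not identically zero at either dose. Then $\partial_u\cDR(u_-,T)>0>\partial_u\cDR(u_+,T)$, and the cDR is not monotone on any interval containing both doses.
\end{itemize}
\end{theorem}

\begin{proof}
Drop the subscript $u$. Since $\dot\lambda=a\lambda-1$, the product rule and \eqref{eq:q} give
\[
\frac{\mathrm d}{\mathrm dt}(\lambda q)=\lambda g-q,\qquad\text{and hence}\qquad
\frac{\mathrm d}{\mathrm dt}\bigl(\lambda(q-G)\bigr)=-\dot\lambda G-q .
\]
Both products vanish at $0$ and at $T$, so integration gives \eqref{eq:id}. The integrands are continuous, and (i) and (ii) follow.
\end{proof}

This computation is the classical Lagrange identity for a linear equation and its adjoint. The difficulty in \cite{WOS} lies in checking the signs that Theorem~\ref{thm:criteria} asks for. We avoid that task by changing variables until the following familiar comparison applies.

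\begin{lemma}\label{lem:decay}
Let $f(t)$ and $\alpha_u(t)$ be smooth, with $f$ independent of $u$, and suppose that $f>0$ and $\partial_u\alpha_u>0$ for $t>0$. If
\[
\dot w_u=f-\alpha_uw_u,\qquad w_u(0)=0,
\]
then $\partial_uw_u(t)<0$ for all $t>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:voc}, $w_u>0$ for $t>0$. The function $\xi=\partial_uw_u$ solves $\dot\xi=-w_u\,\partial_u\alpha_u-\alpha_u\xi$ with $\xi(0)=0$. Apply \eqref{eq:voc} again.
\end{proof}

\section{Applications to IFFM models}

The next theorem contains the classification of \cite{WOS}, for scalar and for $n$-dimensional intermediate dynamics.

\begin{theorem}\label{thm:main}
Consider the models of Table~\ref{tab:models}. Let $T>0$, $x_0\ge0$ and $y_0\ge0$, and assume $K+c^\top x_0>0$ in models 3, 4, 7 and 8.
\begin{itemize}
\item[(a)] In model 5, if $y_0\le\yss$, then $\partial_u\cDR>0$ for all $u>0$.
\item[(b)] For all $u>0$, both $\partial_u\DR$ and $\partial_u\cDR$ are nonpositive in models 1 and 8, nonnegative in model 6, and positive in model 3.
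\item[(c)] In model 2, if $y_0\ge\yss$, then $\partial_u\cDR<0$ for all $u>0$.
\item[(d)] Let $y_0>0$. In model 4, both $\partial_u\DR$ and $\partial_u\cDR$ are positive for all sufficiently small $u$ and negative for all sufficiently large $u$. In model 7 these signs are reversed. Hence neither response is monotone in either model.
\item[(e)] In models 2 and 5, if $x_0=0$ and $y_0=\yss$, then the DR is not monotone in $u$.
\end{itemize}
\end{theorem}

Parts (a)--(d) are treated in the four subsections below. Part (e) concerns only the DR and is not used elsewhere. It is proved in Appendix~\ref{app}, so that the DR entries of \cite[Table 3]{WOS} are covered as well.

\subsection{IFFM1: Monotonicity of $\cDR(u,T)$}\label{sec:five}

Model 5 is $\dot y_u=\gamma\beta u-d(h+ur)y_u$. We subtract the output at zero dose and divide by the dose:
\[
\eta(t):=y_0\,e^{-d\int_0^th},\qquad w_u:=\frac{y_u-\eta}{u}.
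\]
Then $w_u(0)=0$. Using first $\dot\eta=-dh\eta$ and then $y_u=\eta+uw_u$, we get
\begin{align}
\dot w_u&=\gamma\beta-dhw_u-dry_u\label{eq:w1}\\
&=(\gamma\beta-dr\eta)-d(h+ur)w_u.\label{eq:w2}
\end{align}
The source $\gamma\beta-dr\eta$ is independent of $u$. It is positive because $0\le r<R$ and $0\le\eta\le\yss=\gamma\beta/(dR)$. Lemma~\ref{lem:decay}, applied to \eqref{eq:w2}, shows that $\Delta:=-\partial_uw_u$ is positive for $t>0$.

Differentiating \eqref{eq:w1} in $u$ gives $dr\,q_u=\dot\Delta+dh\Delta$. Since $h\ge0$ and $\dot r>0$, it follows that
\[
d\,q_u\;\ge\;\frac{\dot\Delta}{r}\;\ge\;\frac{\mathrm d}{\mathrm dt}\Bigl(\frac{\Delta}{r}\Bigr),\qquad t>0 .
\]
The same identity at $t=0$, where $r=\Delta=0$, gives $\dot\Delta(0)=0$. Hence $\Delta/r\to\dot\Delta(0)/\dot r(0)=0$ as $t\downarrow0$, and integration yields
\[
\partial_u\cDR(u,T)\;\ge\;\frac{\Delta(T)}{d\,r(T)}\;>\;0 .
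\]
This proves (a).

\subsection{IFFM2 and models 1, 6, 8: Monotonicity of $\cDR(u,T)$}\label{sec:easy}

In these four models the dose enters only through $\rho:=(K+z_u)/u=r+D/u$, and $\partial_u\rho=-D/u^2\le0$. For $y\ge0$, the right-hand sides
\[
\frac{\gamma\rho}{\beta}-dy\quad\text{(model 1)},\qquad \gamma-\frac{d\beta y}{\rho}\quad\text{(model 8)}
\]
are nondecreasing in $\rho$, so $g_u\le0$. The right-hand sides
\[
\frac{\gamma\beta}{\rho}-dy\quad\text{(model 3)},\qquad \gamma-\frac{d\rho y}{\beta}\quad\text{(model 6)}
\]
are nonincreasing in $\rho$, so $g_u\ge0$. In model 3 we have $g_u=\gamma\beta D/(u\rho)^2>0$. By \eqref{eq:q} and \eqref{eq:voc}, $q_u$ has the sign of $g_u$ for $t>0$. This proves (b).

\subsection{IFFM3: Monotonicity of $\cDR(u,T)$}\label{sec:two}

Model 2 is $\dot y_u=\gamma(h+ur)-d\beta uy_u$. Put
\[
w_u(t):=\int_0^t\Bigl(y_u-\frac{\gamma r}{d\beta}\Bigr)\dd s,
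\]
so that $w_u(T)$ differs from the cDR by a quantity independent of $u$. The model reads $\dot y_u=\gamma h-d\beta u\,\dot w_u$. Integrating once and subtracting $\gamma r/(d\beta)$ gives
\[
\dot w_u=\Bigl(y_0-\frac{\gamma r}{d\beta}+\gamma\int_0^th\dd s\Bigr)-d\beta u\,w_u,\qquad w_u(0)=0 .
\]
The source is independent of $u$, and it is positive because $y_0\ge\gamma R/(d\beta)$. By Lemma~\ref{lem:decay}, $\partial_u\cDR=\partial_uw_u(T)<0$. This proves (c).

\subsection{IFFM4 and model 7: Nonmonotonicity of $\cDR(u,T)$}

Put $\psi_u:=r/(r+D/u)^2$. Differentiating the two models in $u$ gives
\begin{equation}\label{eq:g47}
u^2g_u=\frac d\beta\,y_u-\gamma\psi_u\quad\text{(model 4)},\qquad
u^2g_u=d\,y_u\psi_u-\frac\gamma\beta\quad\text{(model 7)}.
\end{equation}
For small $u$ the term containing $\psi_u$ is negligible. For large $u$ it dominates after integration, because $\psi_u$ increases to $1/r$, which is not integrable at $t=0$. The following lemma, proved in Appendix~\ref{app}, makes this precise.

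\begin{lemma}\label{lem:non}
Let $y_0>0$ and $K+c^\top x_0>0$. Put $\sigma=-1$ in model 4 and $\sigma=1$ in model 7.
\begin{itemize}
\item[(i)] For all sufficiently small $u$, we have $\sigma q_u<0$ on $(0,T]$.
\item[(ii)] As $u\to\infty$, both $\sigma u^2q_u(T)$ and $\sigma u^2\int_0^Tq_u\dd t$ tend to $+\infty$.
\end{itemize}
\end{lemma}

Part (d) follows at once.

\section{Comparison with the Earlier Proofs}

For model 5, the proof in \cite{WOS} assumes $x_0=-A^{-1}bv$ with $v\ge0$, and $y_0=\yss$. It separates the cases $u\le v$ and $u>v$ and compares $y_u$ with $\yss$ in each. It then finds the sign of $g_u$ in the first case, and the signs of $G_u$ and $\dot\lambda_u$ in the second. The assumption on $x_0$ serves to make $x_u$ monotone in time. Section~\ref{sec:five} needs only that $r$ is increasing, which holds whatever $x_0$ is. This is why the cases and the assumption disappear together. Equation \eqref{eq:w1} is a relative of the identity $ug_u=\dot y_u+dhy_u$ used in the second case of \cite{WOS}; the new step is to take $w_u$ as the unknown.

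For model 2, \cite{WOS} derives an equation for $g_u$, integrates it by Fubini's theorem, bounds a matrix-valued kernel integral, and then applies the criterion. Section~\ref{sec:two} replaces these steps by one integration of the model.

For models 4 and 7, \cite{WOS} determines the order $u^{-2}\log u$ of $\partial_u\cDR$ at large doses, separately for the scalar and $n$-dimensional version of each model. Only the sign is needed, and Lemma~\ref{lem:non} obtains it for all four at once. We do not recover the rate. For $n$-dimensional model 4, the lemma also removes the assumptions $x_0=0$ and $y_0=\beta/(dK)$.

Section~\ref{sec:easy} and the small-dose bound for model 7 are, in substance, the arguments of \cite{WOS}.

\section{Conclusion}

The sign criteria for the cDR follow from the product rule. Under the initial conditions of Theorem~\ref{thm:main}, the classification of the eight canonical IFFMs follows from two changes of variable, the positivity in \eqref{eq:voc}, and one divergent integral. The intermediate dynamics enter only through a nonnegative free response $h$ and a bounded step response $r$ with positive derivative.

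\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:non}}

Below, $m$ and $C$ denote positive constants that may change between occurrences and do not depend on $u$ or on $t\in[0,T]$. The coefficients in $\dot y_u=P_u-a_uy_u$ are
\[
(P_u,a_u)=\Bigl(\frac{\gamma}{D+ur},\frac{d}{\beta u}\Bigr)\quad\text{(model 4)},\qquad
(P_u,a_u)=\Bigl(\frac{\gamma}{\beta u},\frac{d}{D+ur}\Bigr)\quad\text{(model 7)},
\]
and $m\le D\le C$ on $[0,T]$.

(i) Let $u\le1$. Then $\psi_u\le u^2r/D^2\le Cu^2$. In model 4, \eqref{eq:voc} gives $y_u\ge\min\{y_0,\min_{[0,T]}P_u/a_u\}\ge mu$. In model 7, it gives $y_u\le y_0+TP_u\le C/u$. By \eqref{eq:g47},
\[
u^2g_u\ge mu-Cu^2\quad\text{(model 4)},\qquad u^2g_u\le Cu-\gamma/\beta\quad\text{(model 7)}.
\]
So $\sigma g_u<0$ on $[0,T]$ for small $u$, and \eqref{eq:voc} gives $\sigma q_u<0$ on $(0,T]$.

(ii) Let $u\ge1$. In both models $0\le P_u,a_u\le C$. Hence $m\le E(t,s)\le1$ for $0\le s\le t\le T$, and $m\le y_u\le C$ because $y_0>0$. By \eqref{eq:g47}, $\sigma u^2g_u\ge m\psi_u-C$, and so \eqref{eq:voc} gives
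\[
\sigma u^2q_u(t)\ge m\int_0^t\psi_u(s)\dd s-C .
\]
As $u\to\infty$, $\psi_u(s)$ increases to $1/r(s)\ge1/(Cs)$ for each $s\in(0,T]$. By monotone convergence, the right-hand side increases to $+\infty$ for each $t\in(0,T]$. By monotone convergence again, so does its integral over $[0,T]$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(e)}

Since $h=0$, both models have the form $\dot y_u=uk(\varphi-y_u)$ for $t>0$, with
\[
(k,\varphi)=\Bigl(d\beta,\frac{\gamma r}{d\beta}\Bigr)\quad\text{(model 2)},\qquad
(k,\varphi)=\Bigl(dr,\frac{\gamma\beta}{dr}\Bigr)\quad\text{(model 5)}.
\]
Put $\kappa(s):=\int_s^Tk$ and $j(s):=k(s)(\varphi(s)-\varphi(T))$. The function $j$ extends continuously to $[0,T]$, and \eqref{eq:voc} gives
\[
N(u):=y_u(T)-\varphi(T)=e^{-u\kappa(0)}\bigl(\yss-\varphi(T)\bigr)+u\int_0^Te^{-u\kappa(s)}j(s)\dd s .
\]
By \eqref{eq:hr}, in model 2 we have $\yss>\varphi(T)$ and $j<0$ on $[0,T)$. In model 5 both inequalities are reversed. So the two terms of $N$ have opposite signs. The first dominates as $u\to0$. The second dominates as $u\to\infty$, since its absolute value is at least $ue^{-u\kappa(0)}\int_0^T|j|$. Thus $N$ takes both signs.

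Moreover, $N(u)\to0$ as $u\to\infty$. Indeed, fix $\delta\in(0,T)$. The first term and the contribution of $[0,T-\delta]$ tend to zero, because $\kappa(T-\delta)>0$. The contribution of $[T-\delta,T]$ is at most $\max_{[T-\delta,T]}|\varphi-\varphi(T)|$ in absolute value, because $\int_0^Tuke^{-u\kappa}\dd s\le1$. This bound tends to zero with $\delta$.

A monotone function that tends to zero at infinity cannot take both signs. Hence $N$, and with it the DR, is not monotone. \qed

\end{document}
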